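\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\II}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Coverage Error of Uniform Confidence Bands\\ for the Marginal Treatment Effect Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the accuracy of uniform confidence bands for the marginal treatment effect (MTE) function when the propensity score is estimated. Tsuda, Jin and Okui (2025) approximate the distribution of the studentized supremum up to an unspecified $o(1)$ error. We replace that error by an explicit expansion, valid over a wider range of bandwidths $h$. The expansion contains a positive term $h^{\gamma+o(1)}$, with $\gamma<1$ determined by the kernel, so their band can overcover by more than $n^{-0.06}$. For continuous outcomes we then construct a debiased bootstrap band. With the same three derivatives and a parametric first stage, its coverage error is at most $n^{-3/4+o(1)}$. With a larger bandwidth it has nearly optimal width and remains valid for any sample-split propensity score estimator with error $n^{-3/14}$, the square root of the rate required before. No band of that width can tolerate a polynomially larger error.

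\bigskip
\noindent\textit{Keywords}: coverage error; marginal treatment effect; generated regressor; multiplier bootstrap; Gaussian extremes.

\noindent\textit{JEL Classification}: C12, C14, C21, C26.
\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) records how the gain from a treatment varies with the unobserved resistance to taking it (Heckman and Vytlacil 2005). Whether people select on their gains is a question about the whole curve, and answering it requires a uniform confidence band. The curve is the derivative of a regression on the propensity score, so the band has to cope with an estimated regressor.

Tsuda, Jin and Okui (2025), henceforth TJO, give such a band with a closed-form critical value. Their main theorem identifies the distribution of the studentized supremum up to $o(1)$. It needs a bandwidth $h\asymp n^{-\eta}$ with $1/7<\eta<1/6$, and a propensity score estimator that lies in a VC-type class and has error $o_p(h^3)$, hence $o_p(n^{-3/7})$. TJO leave open the rate of the coverage error and the validity of the bootstrap.

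This paper makes three contributions. First, we strengthen TJO's theorem for their own statistic, with no sample splitting. Theorem \ref{thm1} covers $1/7<\eta<1/3$ and writes the error as a positive term $h^{\gamma+o(1)}$ plus an explicit remainder. The exponent $\gamma$ has a formula and is below one for every kernel. The reason is that a derivative estimator is negatively autocorrelated, so crossings of the upper and lower limits of the band cluster. For a nearly Gaussian kernel, a root-$n$ first stage and the bandwidth $n^{-2/13}$ used by TJO, this term dominates and exceeds $n^{-0.06}$.

Second, we construct a band that corrects for the estimated propensity score and uses a bootstrap critical value. For a local quadratic fit, Theorem \ref{thm2} bounds its coverage error by
\[
n^{o(1)}\left\{\frac1{nh}+nh^7+nh\,\delta_n^2(\delta_n+\kappa_n)^2\right\},
\]
where $\delta_n$ is the error of the propensity score and $\kappa_n$ is that of a pilot estimator, which we supply. Each source of error enters through its square. The bound is $n^{-3/4+o(1)}$ for a parametric first stage and $h\asymp n^{-1/4}$. It still tends to zero when $\delta_n=n^{-3/14}$ and $h$ is slightly below $n^{-1/7}$. The propensity score estimator is otherwise arbitrary.

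Third, Proposition \ref{lower} shows that the exponent $3/14$ cannot be lowered by any band of comparable width, if the error bound is all that is known about the propensity score.

Both theorems rest on an expansion, with quadratic remainder, for the distribution of a perturbed Gaussian maximum (Lemma \ref{perturb}). It allows a singular covariance matrix and a perturbation that depends on the Gaussian vector itself.

Sections \ref{frame}--\ref{band} describe the model, the estimators and the bands. Section \ref{theory} states the results and Section \ref{concl} concludes. Proofs are in the appendices.

\subsection{Related literature}

The closest work is TJO, which builds on Lee, Okui and Whang (2017) and Piterbarg (1996). Regression on generated covariates is studied by Mammen, Rothe and Schienle (2012) and, with attention to the propensity score, by Wu et al.\ (2026). Our correction is the familiar first-order adjustment for a generated regressor (Hahn and Ridder 2013); what we add is its effect on uniform coverage. The lower bound uses random sign mixtures, as in Balakrishnan, Kennedy and Wasserman (2023).

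With observed regressors, Hall (1991) and Neumann and Polzehl (1998) obtain bootstrap errors of roughly $(nh)^{-1/2}$ for suprema of density and regression estimators. Cattaneo and Yu (2025) and Cattaneo, Masini and Underwood (2026) give recent couplings for local polynomial processes. Errors of order $(nh)^{-1}$ are known for two-sided intervals at one point (Calonico, Cattaneo and Farrell 2022). Koike (2024) proves second-order bootstrap accuracy for maxima of sums with invertible covariance matrix, and the preprint arXiv:2612.33613 treats self-normalized sums. We know of no earlier coverage rate for an MTE band.

Exponents like $\gamma$ appear in Rootz\'en (1983) for sequences, in the one-sided upper bounds of Kratz and Rootz\'en (1997), and as the critical variance of Taylor, Takemura and Adler (2005). We need the two-sided version with a matching lower bound and its sign. The decomposition behind Lemma \ref{perturb} comes from the last of these papers and from Chernozhukov, Chetverikov and Kato (2015). Lemma \ref{couple} is a version of the polynomial coupling of Davie (2014), and we apply it on small cells in the manner of Neumann and Polzehl (1998).

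\subsection{Notation}

We write $N=nh$, $|\cdot|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may change between occurrences. Probability spaces are enlarged when a coupling requires it.

\section{Framework}\label{frame}

We observe $Y=DY_1+(1-D)Y_0$, the treatment $D=1\{P(Z)\ge V\}$, and instruments $Z$ that include covariates $X\in\mathbb R^d$. The variable $V$ is uniform on $(0,1)$ and independent of $Z$. The target is $MTE(p,x)=E[Y_1-Y_0\mid V=p,X=x]$. Write $P=P(Z)$. The separable model of TJO gives
\begin{equation}\label{sep}
E[Y\mid Z]=\beta_0^\top X+\beta_\Delta^\top XP+\Lambda(P),\qquad MTE(p,x)=\beta_\Delta^\top x+\Lambda'(p).
\end{equation}
Our second band needs only the more general specification
\begin{equation}\label{vc}
E[Y\mid Z]=\tilde X^\top\Gamma(P),\qquad MTE(p,x)=\tilde x^\top\Gamma'(p),
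\end{equation}
where $\tilde x=(1,x^\top)^\top$ and $\Gamma$ is an unknown vector function. In both cases let $\varepsilon=Y-E[Y\mid Z]$.

The bands cover $\cP\times\cX$, where $\cP=[a_0,b_0]$ with $a_0<b_0$, and $\cX$ is a compact box. Fix a compact interval $\II_0$ whose interior contains $\cP$, and an open interval $\II\supset\II_0$ whose closure lies in $(0,1)$.

\section{Estimation}

The sample $(Y_i,D_i,Z_i)$, $i\le n$, is i.i.d. Let $P_i=P(Z_i)$ and $R_i=\hat P(Z_i)$, where $\hat P$ estimates the propensity score. Let $K$ be a kernel.

The plug-in estimator is that of TJO. Put $\hat Y_i=Y_i-\hat\beta_0^\top X_i-\hat\beta_\Delta^\top X_iR_i$. Let $\hat\theta_0(p)$ and $\hat\theta_1(p)$ be the level and slope of the local quadratic regression of $\hat Y_i$ on $R_i$ at $p$. Then $\widehat{MTE}(p,x)=\hat\beta_\Delta^\top x+\hat\theta_1(p)$.

The debiased estimator takes $\hat P$ and a pilot estimator $\hat\mu$ of $\Gamma'$ from auxiliary data, and uses the outcome
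\[
Y_i^\circ=Y_i-\tilde X_i^\top\hat\mu(R_i)\,(D_i-R_i).
\]
Fix a degree $k\ge2$. With $v_i=(R_i-p)/h$ and $\mathbf e=(0,1,0,\dots,0)^\top$, define
\begin{gather*}
r_i=\tilde X_i\otimes(1,v_i,\dots,v_i^k)^\top,\qquad H(p)=N^{-1}\sum_iK(v_i)r_ir_i^\top,\\
A_i(p,x)=N^{-1/2}(\tilde x\otimes\mathbf e)^\top H(p)^{-1}r_iK(v_i).
\end{gather*}
The kernel-weighted regression of $Y_i^\circ$ on $r_i$ has residuals $\hat e_i(p)$ and a slope vector $\tilde\mu(p)$. We set
\[
\widetilde{MTE}(p,x)=\tilde x^\top\tilde\mu(p)=(nh^3)^{-1/2}\sum_iA_i(p,x)Y_i^\circ .
\]

\section{Uniform confidence bands}\label{band}

Let $g(v)=vK(v)$, $k_2=\int v^2K$, $\nu_2=\int g^2$, $\lambda=\int (g')^2/\nu_2$ and $T=(b_0-a_0)/h$. Define
\[
\ell_n=\{2\log(T\sqrt\lambda/2\pi)\}^{1/2},\qquad F_n(t)=\exp\big(-2e^{-t-t^2/2\ell_n^2}\big).
\]
The \emph{analytic band} of TJO is $\widehat{MTE}(p,x)\pm(\ell_n+t_\alpha/\ell_n)\hat s(p)/\sqrt{nh^3}$, where $t_\alpha$ is the larger root of $F_n(t)=1-\alpha$. Their standard error is given by
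\begin{equation}\label{se}
\hat s^2(p)=\frac{\nu_2}{k_2^2}\cdot\frac{N^{-1}\sum_iK(v_i)\{\hat Y_i-\hat\theta_0(R_i)\}^2}{\{N^{-1}\sum_iK(v_i)\}^2}.
\end{equation}
Coverage is governed by
\[
M_n=\sup_{\cP\times\cX}\sqrt{nh^3}\,|\widehat{MTE}(p,x)-MTE(p,x)|/\hat s(p).
\]

The \emph{debiased bootstrap band} is $\widetilde{MTE}(p,x)\pm\hat c\,\tilde s(p,x)/\sqrt{nh^3}$, where $\tilde s^2=\sum_iA_i^2\hat e_i^2$. Here $\hat c$ is the $(1-\alpha)$-quantile, given the data, of
\[
M_n^*=\sup_{\cP\times\cX}\Big|\sum_i\zeta_iA_i(p,x)\hat e_i(p)\Big|\Big/\tilde s(p,x),
\]
with independent standard normal $\zeta_i$. Nothing is re-estimated across bootstrap draws.

\section{Asymptotic Theory}\label{theory}

Let $f$ be the density of $P$, and put $\psi(p)=E[\varepsilon^2\mid P=p]f(p)$ and $s(p)=\sqrt{\nu_2\psi(p)}/\{k_2f(p)\}$. The first three assumptions serve the analytic band.

\begin{assumption}\label{a1}
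$K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has a Lipschitz second derivative on $\mathbb R$.
\end{assumption}

\begin{assumption}\label{a2}
Model \eqref{sep} holds. On $\II$, the functions $f$ and $\psi$ are Lipschitz and bounded away from zero, $E[\varepsilon^4+|X|^2\mid P=p]$ is bounded, and $\Lambda$ has three bounded derivatives. Also $h\asymp n^{-\eta}$ with $1/7<\eta<1/3$.
\end{assumption}

\begin{assumption}\label{a3}
With probability at least $1-\pi_n$:
(i) $\hat P$ belongs to a fixed class whose $L^2(Q)$ covering numbers at radius $y\le1$ are at most $(C/y)^C$ for all finitely supported $Q$;
(ii) $\max_i|R_i-P_i|+|\hat\beta_0-\beta_0|+|\hat\beta_\Delta-\beta_\Delta|\le\delta_n$;
(iii) either $\sup_\cP|\hat s-s|\le\varsigma_n$, or $\hat s$ is given by \eqref{se} and we set $\varsigma_n=0$.
\end{assumption}

For nonnegative kernels, rescaled to $[-1,1]$, the assumptions of TJO imply these with $\delta_n=h^3$, $\varsigma_n=n^{-c}$ and $\pi_n\to0$. The two limits on $\eta$ are those at which the bias stops being negligible and the band stops shrinking. The next two assumptions serve the debiased band.

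\begin{assumption}\label{a4}
Model \eqref{vc} holds and $\Gamma$ has $k+1$ bounded derivatives on $\II$. The vector $X$ is bounded with nonsingular covariance matrix, and the density of $P$ given $X$ lies in $[c,C]$ on $\II$. When $P(Z)\in\II$, we have $E[\varepsilon^{10}\mid Z]\le C$, and the measure $\Pr(\varepsilon\in\cdot\,,D=1\mid Z)$ dominates $c$ times Lebesgue measure on some interval of length $c$. The kernel is infinitely differentiable.
\end{assumption}

\begin{assumption}\label{a5}
$(\hat P,\hat\mu)$ is independent of the sample. With probability at least $1-\pi_n$, $\max_i|R_i-P_i|\le\delta_n$ and $\sup_{\II_0}|\hat\mu-\Gamma'|\le\kappa_n$. Here $\delta_n=O(h^{1+c})$, $\kappa_n=O(1)$, and $h\asymp n^{-\eta}$ with $0<\eta<1/3$.
\end{assumption}

The domination condition plays the role of Cram\'er's condition. Assumption \ref{a5} does not restrict the complexity or smoothness of $\hat P$, and $R_i$ need not have a density.

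Let $B$ be the centered stationary Gaussian process with covariance $\rho(y)=\nu_2^{-1}\int g(v)g(v-y)\,dv$. Put
\[
\epsilon_n=(nh^2)^{-1/5}+\delta_n\sqrt{nh}+\varsigma_n .
\]
The first lemma reduces $M_n$ to this process while keeping track of the bias.

\begin{lemma}\label{approx}
Let Assumptions \ref{a1}--\ref{a3} hold and $\epsilon_n\log^2n\le1$. There is a nonrandom function $b$ on $[0,T]$, whose supremum norm and Lipschitz constant are $O(\sqrt{nh^7})$, such that with probability at least $1-\pi_n-C\epsilon_n$,
\[
\Big|M_n-\sup_{[0,T]}|B+b|\Big|\le C\epsilon_n\sqrt{\log n}.
\]
\end{lemma}

The second lemma finds the exact order of the error in $F_n$. Define $\gamma$ by
\begin{equation}\label{gamma}
\frac1\gamma=\sup_{y>0}\frac{1-\rho(y)^2-\rho'(y)^2/\lambda}{(1-|\rho(y)|)^2}.
\end{equation}

\begin{lemma}\label{extreme}
Let Assumption \ref{a1} hold and $\rho_-=-\min\rho$. Then $0<\gamma\le(1-\rho_-)/(1+\rho_-)<1$. As $h\to0$, uniformly over bounded $t$,
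\[
\Delta_n(t):=\Pr\Big(\sup_{[0,T]}|B|\le\ell_n+t/\ell_n\Big)-F_n(t)
\]
is positive and equals $h^{\gamma+o(1)}$.
\end{lemma}

The third lemma is the main tool.

\begin{lemma}\label{perturb}
Let $G$ be a standard normal vector and $\varphi_1,\dots,\varphi_m$ distinct unit vectors, $m\ge2$. Let $F$ be the distribution function of $\max_j\ip{\varphi_j}G$ and $F'$ its right derivative. Fix $u$ with $F(u)>0$, and put $S=|u|+2+\sqrt{2\log m}$. There is a measure $\mu_u$ on pairs $(j,z)$, of mass $F'(u)\le S$, with the following property. If $0<a\le1/S$ and, for all $j,l,z,z'$,
\[
|Q_j(z)|\le a,\qquad|Q_j(z)-Q_l(z)|\le a|\varphi_j-\varphi_l|,\qquad|Q_j(z)-Q_j(z')|\le a|z-z'|,
\]
then, with an absolute constant $C$,
\[
\Big|\Pr\Big(\max_j\{\ip{\varphi_j}G+Q_j(G)\}\le u\Big)-F(u)+\int Q_j(z)\,d\mu_u\Big|\le\frac{Ca^2S^2\log(1/a)}{F(u)}.
\]
If the vectors come in pairs $\varphi_{-j}=-\varphi_j$, then $\mu_u$ is invariant under $(j,z)\mapsto(-j,-z)$. In particular the integral vanishes when $Q_{-j}(-z)=-Q_j(z)$.
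\end{lemma}

The fourth lemma turns skewness into a perturbation of that kind.

\begin{lemma}\label{couple}
Let $y_1,\dots,y_m$ be independent centered vectors of fixed dimension, with average covariance $I$ and $E|y_i|^5\le C$. Suppose that for each $c_0>0$ there is $c>0$ with $\prod_i|Ee^{\mathrm i\ip t{y_i}}|\le e^{-cm}$ for $|t|\ge c_0$. Then there are a standard normal $G$ and an even quadratic map $q$ with bounded coefficients such that
\[
|G|\le\log m,\qquad\Big|m^{-1/2}\sum_iy_i-G-m^{-1/2}q(G)\Big|\le Cm^{-1}\log^Cm
\]
outside an event of probability $Cm^{-3/2}\log^Cm$.
\end{lemma}

Lemmas \ref{approx}--\ref{perturb} give the first main result.

\begin{theorem}\label{thm1}
Under Assumptions \ref{a1}--\ref{a3}, uniformly over bounded $t$,
\[
\Pr\big(\ell_n(M_n-\ell_n)<t\big)=F_n(t)+\Delta_n(t)+O\big\{(nh^7+\epsilon_n)\log^2n+\pi_n\big\},
\]
where $\Delta_n(t)=h^{\gamma+o(1)}>0$.
\end{theorem}

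Under TJO's assumptions the last two terms are $o(1)$, which is their theorem. When $2/13\le\eta\le2/9$, both $nh^7$ and $(nh^2)^{-1/5}$ are $O(h^{1/2})$. This gives the exact order of the coverage error.

\begin{corollary}\label{cor1}
In Theorem \ref{thm1}, let $\hat s$ be given by \eqref{se}, $2/13\le\eta\le2/9$, $\delta_n\le n^{-1/2+o(1)}$ and $\pi_n=O(h^{1/2})$. If $\gamma<1/2$, the analytic band has coverage $1-\alpha+h^{\gamma+o(1)}$.
\end{corollary}

\begin{remark}
For the triweight kernel $K\propto(1-v^2)^3_+$, integration gives $\rho(1)=-6323/16384$, so $\gamma<0.45$. For the Gaussian kernel, $\rho(y)=(1-y^2/2)e^{-y^2/4}$ and $\rho_-=2e^{-3/2}$. Since $\rho_-$ is continuous in $g\in L^2$ and unchanged by rescaling, smooth truncations sufficiently far in the tails have $\gamma<0.39$. With $\eta=2/13$ the excess coverage then eventually exceeds $n^{-0.06}$. Using the exact quantile of $\sup_{[0,T]}|B|$ as the critical value removes $\Delta_n$.
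\end{remark}

The second main result concerns the debiased band.

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}, \ref{a4} and \ref{a5} hold, and fix $\alpha\in(0,1)$. The probability that the debiased bootstrap band contains $MTE$ on all of $\cP\times\cX$ differs from $1-\alpha$ by at most
\[
n^{o(1)}\Big\{\frac1{nh}+nh^{2k+3}+nh\,\delta_n^2(\delta_n+\kappa_n)^2\Big\}+\pi_n .
\]
If the expression in braces is $O(n^{-c})$ and $\pi_n\to0$, the band has width $O_p(\sqrt{\log n/(nh^3)})$.
\end{theorem}

A suitable pilot can be built from $\hat P$ alone. Take four auxiliary samples of size $\lceil n/\log n\rceil$, independent of each other and of $\hat P$. Start from $\hat\mu_0=0$. Let $\hat\mu_j$ be the slope $\tilde\mu$ computed on the $j$th sample with pilot $\hat\mu_{j-1}$ and bandwidth $h_0=n^{-1/(2k+3)}$.

\begin{lemma}\label{pilot}
Let Assumptions \ref{a1} and \ref{a4} hold. Suppose that, with probability at least $1-\pi_n$, $|\hat P-P|\le\delta_n=O(h_0^{(k+1)/2})$ at all points of these samples. Then $\sup_{\II_0}|\hat\mu_4-\Gamma'|\le Ch_0^k\log n$ with probability at least $1-\pi_n-C/n$.
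\end{lemma}

Substituting $\kappa_n=Ch_0^k\log n$ in Theorem \ref{thm2} gives the following rates.

\begin{corollary}\label{cor2}
In the setting of Theorem \ref{thm2} and Lemma \ref{pilot}, take $\hat\mu=\hat\mu_4$ and suppose $\pi_n=O(1/n)$.
\begin{enumerate}
\item If $\delta_n\le n^{-1/2+o(1)}$ and $\eta=1/(k+2)$, the coverage error is at most $n^{-(k+1)/(k+2)+o(1)}$.
\item If $\delta_n=O(n^{-(k+1)/(4k+6)})$ and $\eta=1/(2k+3)+\tau$ for a small $\tau>0$, the coverage error is at most $n^{-\tau+o(1)}$ and the width is $O_p(n^{-k/(2k+3)+2\tau})$.
\end{enumerate}
\end{corollary}

For $k=2$ these are the rates $n^{-3/4}$ and $n^{-3/14}$ of the introduction. Accuracy in part 1 is bought with width, which is about $n^{-1/8}$ when $k=2$. Extra smoothness removes this cost: with $k=5$, a root-$n$ first stage and TJO's bandwidth $n^{-2/13}$, the width has the same order as theirs and the error is at most $n^{-11/13+o(1)}$.

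The first-stage rate in part 2 is sharp.

\begin{proposition}\label{lower}
Let $\alpha<1/2$ and $\delta_n\to0$. There are a fixed function $\hat P$ and classes $\mathcal F_n$ of models without covariates, satisfying Assumption \ref{a4} with common constants and $\sup|\hat P-P|\le\delta_n$, with the following property. Any band with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F_n$ has, under some member of $\mathcal F_n$, maximal width at least $c\,\delta_n^{2k/(k+1)}$ with probability at least $1-2\alpha-o(1)$.
\end{proposition}

Thus a width of $n^{-k/(2k+3)+o(1)}$ requires $\delta_n\le n^{-(k+1)/(4k+6)+o(1)}$.

\section{Conclusion}\label{concl}

We have found the order of the coverage error of the analytic MTE band. We have also given a band that is far more accurate asymptotically and needs only the square root of the earlier first-stage rate.

Some limits remain. Theorem \ref{thm1} identifies the exact order only where its remainder is smaller than $\Delta_n$, as in Corollary \ref{cor1}. Theorem \ref{thm2} uses sample splitting, ten moments and a continuous outcome, and we do not show that its coverage rate is minimax. We report no simulations, so the behavior of the new band in moderate samples remains to be studied.

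\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Arratia, R., L. Goldstein and L. Gordon (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17.

Aza\"is, J.-M. and M. Wschebor (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Balakrishnan, S., E. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.

Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18.

Bhattacharya, R. and R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Calonico, S., M. Cattaneo and M. Farrell (2022). Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli} 28.

Cattaneo, M., R. Masini and W. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

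Cattaneo, M. and R. Yu (2025). Strong approximations for empirical processes indexed by Lipschitz functions. \emph{Ann. Statist.} 53.

Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Davie, A. (2014). KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}. Springer.

Hahn, J. and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81.

Hall, P. (1991). On convergence rates of suprema. \emph{Probab. Theory Related Fields} 89.

Heckman, J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.

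\emph{High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums} (2026). arXiv:2612.33613.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Kratz, M. and H. Rootz\'en (1997). On the rate of convergence for extremes of mean square differentiable stationary normal processes. \emph{J. Appl. Probab.} 34.

Lee, S., R. Okui and Y.-J. Whang (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. \emph{J. Appl. Econometrics} 32.

Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.} 40.

Neumann, M. and J. Polzehl (1998). Simultaneous bootstrap confidence bands in nonparametric regression. \emph{J. Nonparametr. Stat.} 9.

Piterbarg, V. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. AMS.

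Rootz\'en, H. (1983). The rate of convergence of extremes of stationary normal sequences. \emph{Adv. Appl. Probab.} 15.

Taylor, J., A. Takemura and R. Adler (2005). Validity of the expected Euler characteristic heuristic. \emph{Ann. Probab.} 33.

Tsuda, T., Y. Jin and R. Okui (2025). A uniform confidence band for the marginal treatment effect function. arXiv:2501.17455, version of July 2026.

Wu, J., M. Bonvini, E. Kennedy, J. Brand and Y. Xie (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
\par}

\appendix

\section{Proof of Lemma \ref{approx}}

Put $w_n=(nh^2)^{-1/5}$ and work on the event of Assumption \ref{a3}. Since $1/7<\eta<1/3$, we have $h+\delta_n/h+\sqrt{\log n/N}=O(\epsilon_n)$; in particular $\delta_n\le h$ eventually. Let $v_i^0=(P_i-p)/h$ and $\mathbf k(v)=K(v)(1,v,v^2)^\top$.

\paragraph{Step 1: linearization.}
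Here $p$ ranges over points within $h$ of $\cP$. Chebyshev's inequality on $O(1/h)$ intervals shows that, outside an event of probability $C/(nh^2)$,
\begin{equation}\label{window}
\sup_p\sum_{|P_i-p|\le3h}\big(1+|X_i|+\varepsilon_i^2+E[\varepsilon_i^2\mid Z_i]\big)\le CN .
\end{equation}
For independent centered $\xi_i$ with finite variances, Theorem 2.1 of Bercu and Touati (2008) states that
\begin{equation}\label{bt}
\Pr\Big(\Big|\sum\xi_i\Big|\ge x,\ \sum(\xi_i^2+E\xi_i^2)\le y\Big)\le2e^{-x^2/2y}.
\end{equation}
Condition on the $Z_i$. The vectors $(R_i)_{i\le n}$ allowed by Assumption \ref{a3}(i)--(ii), together with $p$, have an $n^{-4}$-net in the maximum norm with at most $n^C$ points. At each net point, $|\mathbf k(v_i)-\mathbf k(v_i^0)|\le C(\delta_n/h)1\{|P_i-p|\le2h\}$. Apply \eqref{bt} on the net, and use \eqref{window} both for the sums of squares and to pass from the net to all points. Outside a further event of probability $C/n$, uniformly in $p$,
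\begin{equation}\label{noise}
N^{-1/2}\sum\mathbf k(v_i^0)\varepsilon_i=O(\sqrt{\log n}),\qquad
N^{-1/2}\sum\{\mathbf k(v_i)-\mathbf k(v_i^0)\}\varepsilon_i=O(\epsilon_n\sqrt{\log n}).
\end{equation}

When $|v_i|\le1$, we have $\hat Y_i=\Lambda(R_i)+\varepsilon_i+d_i$ with $|d_i|\le C\delta_n(1+|X_i|)$. Hence $N^{-1/2}\sum\mathbf k(v_i)d_i=O(\delta_n\sqrt N)$. Let $\mathcal R_p$ be $\Lambda$ minus its quadratic Taylor polynomial at $p$. The function $v\mapsto h^{-3}\mathbf k(v)\mathcal R_p(p+hv)$ is bounded and Lipschitz, uniformly in $p$. Replace $v_i$ by $v_i^0$, apply Bernstein's inequality on a fine grid, and use that $f$ is Lipschitz. Outside an event of probability $C/n$,
\begin{align*}
N^{-1}\sum\mathbf k(v_i)(1,v_i,v_i^2)&=f(p)\int\mathbf k(v)(1,v,v^2)\,dv+O(\epsilon_n),\\
N^{-1}\sum\mathbf k(v_i)\mathcal R_p(R_i)&=f(p)\int\mathbf k(v)\mathcal R_p(p+hv)\,dv+O(h^3\epsilon_n).
\end{align*}
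The inverse of the first integral has middle row $(0,1/k_2,0)$. Therefore $\hat\theta_0-\Lambda=O(\epsilon_n)$ and, uniformly on $\cP\times\cX$,
\begin{equation}\label{lin}
\sqrt{nh^3}\,\frac{\widehat{MTE}-MTE}{s(p)}=\frac{\sum g(v_i^0)\varepsilon_i}{\sqrt{N\nu_2\psi(p)}}+b\Big(\frac{p-a_0}h\Big)+O(\epsilon_n\sqrt{\log n}),
\end{equation}
where, because $g$ is odd,
\[
b\Big(\frac{p-a_0}h\Big)=\frac{\sqrt N}{k_2s(p)}\int g(v)\{\Lambda(p+hv)-hv\Lambda'(p)\}\,dv .
\]
This integral is $O(h^3)$. Its derivative in $p$ equals $\int g(v)\{\Lambda'(p+hv)-\Lambda'(p)-hv\Lambda''(p)\}dv=O(h^2)$. Since $1/s$ is Lipschitz, $b$ has the stated properties.

\paragraph{Step 2: embedding.}
Let $\sum^x$ denote summation over $i$ with $P_i\in\II_0$ and $P_i\le x$, and let $\Psi(x)=\int_{\min\II_0}^x\psi$. Given the $P_i$, apply the Skorokhod embedding to the $\varepsilon_i$ in increasing order of $P_i$. This yields a Brownian motion $W$ and times $\tau_i$ with $\sum^x\varepsilon_i=W(\sum^x\tau_i)$. The pairs $(P_i,\tau_i)$ are i.i.d., with $E[\tau_i\mid P_i]=E[\varepsilon_i^2\mid P_i]$ and $E[\tau_i^2\mid P_i]\le C$ on $\II_0$.

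For $y_i=\tau_i$ and for $y_i=\varepsilon_i^2$, symmetrization and Doob's inequality give $E\sup_x|\sum^xy_i-n\Psi(x)|^2\le Cn$. So
\begin{equation}\label{clock}
\sup_x\Big|\sum\nolimits^xy_i-n\Psi(x)\Big|\le Nw_n^2
\end{equation}
outside an event of probability $Cn/(N^2w_n^4)=Cw_n$. The Brownian modulus of continuity then gives $\sup_x|\sum^x\varepsilon_i-W(n\Psi(x))|\le Cw_n\sqrt{N\log n}$, outside a further event of probability $C/n$.

Write $W(n\Psi(x))=\sqrt n\int_{\min\II_0}^x\sqrt\psi\,d\tilde W$ for a Brownian motion $\tilde W$. After integration by parts, the first term on the right of \eqref{lin} equals
\[
(h\nu_2)^{-1/2}\int g\Big(\frac{x-p}h\Big)\sqrt{\psi(x)/\psi(p)}\,d\tilde W(x)+O(w_n\sqrt{\log n}).
\]
Replacing the square root by one changes the integrand by a function of total variation $O(h)$, supported on $[p-h,p+h]$. By the modulus of continuity again, this changes the display by $O(h\sqrt{\log n})$. What remains is a version of $B((p-a_0)/h)$.

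\paragraph{Step 3: the standard error.}
The right side of \eqref{lin} is $O(\sqrt{\log n})$, so it remains to show $\hat s-s=O(\epsilon_n)$ for the estimator \eqref{se}. Step 1 gives $N^{-1}\sum K(v_i)=f+O(\epsilon_n)$. By \eqref{window}, \eqref{clock} and integration by parts, $N^{-1}\sum K(v_i)\varepsilon_i^2=\psi+O(\epsilon_n)$.

The residuals are $\varepsilon_i+d_i+O(\epsilon_n)$. By Markov's inequality, $\sum_{P_i\in\II_0}(1+|X_i|^2)\le n/w_n$ outside an event of probability $Cw_n$. Then
\[
N^{-1}\sum K(v_i)d_i^2\le C\delta_n^2/(hw_n)\le C\delta_n^2N,
\]
and Minkowski's inequality completes the proof. \qed

\section{Proof of Lemma \ref{extreme}}

The process $B$ is a moving average of white noise over windows of length $2$, and it has $C^2$ paths. Put $\omega=1-\rho^2-(\rho')^2/\lambda$. Near zero, $\rho(y)=1-\lambda y^2/2+O(y^4)$ and $\omega(y)=O(y^4)$. Also $|\rho(y)|<1$ for $y\ne0$, and $\rho(y)=0$ for $y\ge2$. Hence $\gamma>0$. Since $\int\rho=(\int g)^2/\nu_2=0$, we have $\rho_->0$. Evaluating \eqref{gamma} at a minimizer of $\rho$ gives the upper bound on $\gamma$.

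Let $u=\ell_n+t/\ell_n$ and $\vartheta=\sqrt\lambda e^{-u^2/2}/2\pi$. Then $F_n(t)=e^{-2T\vartheta}$ and $\vartheta\asymp1/T$. Call $x$ an \emph{exit} if $|B(x)|=u$ and $B(x)B'(x)>0$. By Rice's formula, exits have intensity $2\vartheta$. Almost surely $B$ is nowhere tangent to the levels $\pm u$.

\paragraph{Step 1: Poisson approximation.}
Let $A_j=\{\sup_{[2j-2,2j]}|B|>u\}$ and $E_j=A_j\setminus A_{j-1}$, so that $\Pr(A_j)=O(1/T)$. Each $E_j$ is independent of the family $\{E_l:|l-j|\ge3\}$. By Theorem 1 of Arratia, Goldstein and Gordon (1989), the probability that no $E_j$ with $2\le j\le T/2$ occurs differs from $\exp\{-\sum\Pr(E_j)\}$ by at most
\[
\sum_{|j-l|\le2}\Pr(E_j)\Pr(E_l)+\sum_{0<|j-l|\le2}\Pr(E_j\cap E_l).
\]
This is $O(1/T)$, because $E_j\cap E_{j+1}=\emptyset$ and $A_j$ is independent of $A_{j+2}$. The two ends of $[0,T]$ contribute another $O(1/T)$.

Call an exit $x\in(2,4)$ \emph{repeated} if $\sup_{[0,x]}|B|>u$, and let $\varrho$ be the expected number of repeated exits. Almost surely, the number of exits in $(2,4)$ that are not repeated is $1_{E_2}$. Thus $\Pr(E_2)=4\vartheta-\varrho$, and
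\[
\Delta_n(t)=F_n(t)(e^{T\varrho/2}-1)+O(1/T).
\]
Since $0<\gamma<1$, it suffices to prove that $\varrho=\exp\{-(1+\gamma+o(1))u^2/2\}$.

\paragraph{Step 2: upper bound.}
Let $\zeta=B'(0)$. Rice's formula for marked crossings (Aza\"is and Wschebor 2009, Theorem 6.4, extended to indicators of open sets by monotone convergence) gives
\[
\varrho\le4\phi(u)\,E\Big[\zeta^+1\Big\{\sup_{0<y\le4}|B(-y)|>u\Big\}\Bigm|B(0)=u\Big].
\]
Write $B(-y)=\rho(y)B(0)+\rho'(y)\zeta/\lambda+\Xi(y)$. The process $\Xi$ is independent of $(B(0),\zeta)$ and has variance $\omega$. If $B(0)=u$, $\zeta>0$ and $\sigma B(-y)>u$ for a sign $\sigma$, then
\[
U(y,\sigma):=\frac{\sigma\Xi(y)+(\sigma\rho'(y))^+\zeta/\lambda}{1-\sigma\rho(y)}>u .
\]
The centered Gaussian process $U$ is independent of $B(0)$. It is almost surely bounded, since $\Xi(0)=\Xi'(0)=0$ and $\rho'<0$ just to the right of zero.

We claim that its variance is at most $1/\gamma$. If $\sigma\rho'(y)\le0$, the variance is $\omega/(1-\sigma\rho)^2\le1/\gamma$. Otherwise it is $(1+\sigma\rho)/(1-\sigma\rho)$. This increases with $y$ up to the next zero of $\rho'$, where it equals $\omega/(1-\sigma\rho)^2\le1/\gamma$.

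The Borell--TIS inequality now gives $\Pr(\sup U>u)\le e^{-\gamma(u-C)^2/2}$. H\"older's inequality, with an arbitrarily high moment of $\zeta$, gives the upper bound on $\varrho$.

\paragraph{Step 3: lower bound.}
Fix $y\in(0,2)$ with $\omega(y)>0$, a sign $\sigma$ with $\sigma\rho(y)=|\rho(y)|$, a number $\beta>1-|\rho(y)|$, and a small $\tau>0$. Put
\[
U_0=B(0)+\tau\zeta+\sigma\beta\,\Xi(y)/\omega(y),\qquad m(x)=E[B(x)U_0].
\]
Then $m(0)=1$, $m'(0)=\tau\lambda>0$ and $\sigma m(-y)>1$. Choose $x_0<\min(y,1)$ with $0<m(-x_0)<1<m(x_0)$.

For a small $c>0$, suppose $|B-um|<cu$ at the three points $-y,-x_0,x_0$. Then $|B(-y)|>u$ and there is an exit in $(-x_0,x_0)$. After a shift by $3$, this is a repeated exit. The Cameron--Martin formula and Jensen's inequality give
\[
\Pr(B-um\in\mathcal C)\ge e^{-u^2\operatorname{Var}(U_0)/2}\Pr(B\in\mathcal C)
\]
for symmetric sets $\mathcal C$. So for large $u$,
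\[
\varrho\ge\tfrac12\exp\{-u^2(1+\tau^2\lambda+\beta^2/\omega(y))/2\}.
\]
Let $\tau\downarrow0$, then $\beta\downarrow1-|\rho(y)|$, and optimize over $y$. Values $y\ge2$ are irrelevant to \eqref{gamma} because $\gamma<1$. \qed

\section{Proof of Lemma \ref{perturb}}

\paragraph{Step 1: rays.}
For an index $j$ and $y\perp\varphi_j$, put $W=W(j,y)=\max_{l\ne j}\ip{\varphi_l}y/(1-\ip{\varphi_j}{\varphi_l})$. At $z=y+x\varphi_j$, the index $j$ attains $\max_l\ip{\varphi_l}z$ if and only if $x\ge W$. In that case
\begin{equation}\label{margin}
x-\ip{\varphi_l}z\ge(x-W)|\varphi_j-\varphi_l|^2/2\quad\text{for all }l .
\end{equation}
Let $\nu$ be the sum over $j$ of the standard Gaussian measures on the spaces $\varphi_j^\perp$. Ties have probability zero, so
\[
\Pr(G\in A)=\int\!\!\int_W^\infty1_A(y+x\varphi_j)\phi(x)\,dx\,d\nu .
\]
In particular $F'(x)=\phi(x)\nu(W\le x)$. Let $\mu_u$ be the image of $\phi(u)1\{W\le u\}\nu$ under $(j,y)\mapsto(j,y+u\varphi_j)$. It has mass $F'(u)$. For paired vectors $W(-j,-y)=W(j,y)$, which gives the invariance.

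\paragraph{Step 2: few rays start near level $u$.}
Nazarov's inequality (Chernozhukov, Chetverikov and Kato 2017) states that $F'\le2+\sqrt{2\log m}\le S$. By Pr\'ekopa's theorem $F$ is log-concave, so $F'/F$ is nonincreasing where $F>0$. Thus, for $x<x'$ and $x'\ge u$,
\[
F'(x')-F'(x)\le F'(x')\frac{F(x')-F(x)}{F(x')}\le\frac{S^2(x'-x)}{F(u)}.
\]
Moreover,
\[
\phi(x')\nu(x<W\le x')=F'(x')-F'(x)+F'(x)\{1-\phi(x')/\phi(x)\}.
\]
Taking $x=u-s$ and $x'=u+a$ with $a\le s\le1/S$ gives
\begin{equation}\label{few}
\phi(u)\,\nu(u-s<W\le u+a)\le CS^2s/F(u).
\end{equation}
The bound also holds for $s>1/S$, since its left side is at most $CF'(u+a)\le CS$.

\paragraph{Step 3: the error on one ray.}
Let $M(z)=\max_l\{\ip{\varphi_l}z+Q_l(z)\}$, $q=Q_j(y+u\varphi_j)$, and
\[
\mathcal E=\int_W^\infty\big[1\{M(y+x\varphi_j)\le u\}-1\{x\le u\}\big]\phi(x)\,dx+q\,\phi(u)1\{W\le u\}.
\]
The quantity to be bounded is $|\int\mathcal E\,d\nu|$. On the ray, $|M-x|\le a$, so the integrand vanishes unless $|x-u|\le a$. Hence $\mathcal E=0$ if $W>u+a$, and always $|\mathcal E|\le Ca\phi(u)$. By \eqref{few}, rays with $W>u-2a$ contribute at most $Ca^2S^2/F(u)$.

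Now let $W\le u-2a$ and $|x-u|\le a$, so that $x-W\ge(u-W)/2$. By \eqref{margin},
\[
0\le M(z)-x-Q_j(z)\le\sup_{r\ge0}\{ar-(x-W)r^2/2\}\le\frac{a^2}{u-W}.
\]
Also $|Q_j(z)-q|\le a^2$. So $1\{M\le u\}=1\{x\le u-q\}$, except for $x$ in a subset of $[u-a,u+a]$ of length at most $2a^2\{1+1/(u-W)\}$. Since $|\phi(x)-\phi(u)|\le CaS\phi(u)$ on that interval,
\[
|\mathcal E|\le Ca^2\phi(u)\{S+1/(u-W)\}.
\]
The term $S$ and the rays with $u-W\ge1$ contribute at most $Ca^2S^2$ in total. Split $2a\le u-W<1$ into $O(\log(1/a))$ dyadic ranges. By \eqref{few}, each contributes at most $Ca^2S^2/F(u)$. \qed

\section{Proof of Lemma \ref{couple}}

Put $s=m^{-1/2}$ and $U=s\sum y_i$. Let $\chi_3,\chi_4$ be the third and fourth cumulant polynomials, averaged over $i$. For $|t|\le c_0\sqrt m$ with $c_0$ small, Taylor expansion of the logarithms of the characteristic functions gives (cf.\ Bhattacharya and Ranga Rao 1976, Section 9)
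\[
\Big|Ee^{\mathrm i\ip tU}-e^{-|t|^2/2}\Big\{1+\frac{s\chi_3(\mathrm it)}6+\frac{s^2\chi_4(\mathrm it)}{24}+\frac{s^2\chi_3(\mathrm it)^2}{72}\Big\}\Big|\le Cs^3(1+|t|)^Ce^{-|t|^2/4}.
\]
Add $G'/m$ to $U$, with $G'$ independent and standard normal. The characteristic function of the sum has absolute integral at most $m^Ce^{-cm}$ over $|t|>c_0\sqrt m$. By Fourier inversion, the sum has density
\begin{equation}\label{edge}
(1+sp_1+s^2p_2)\phi+O(s^3)
\end{equation}
uniformly. Here $\phi$ is the multivariate normal density, and $p_1,p_2$ are polynomials with bounded coefficients and Gaussian mean zero. The polynomial $p_1$ is a combination of Hermite polynomials of degree three.

A Hermite polynomial $p$ of degree $j\ge1$ satisfies $p\phi=-\operatorname{div}(\phi\nabla p/j)$. So every polynomial $p$ with Gaussian mean zero satisfies $p\phi=-\operatorname{div}(\phi\bar q)$ for a polynomial vector field $\bar q$. Take $q=\nabla p_1/3$, which is even and quadratic, and choose $\bar q$ with
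\[
-\operatorname{div}(\phi\bar q)=p_2\phi-\tfrac12\sum_{j,l}\partial_j\partial_l(q_jq_l\phi).
\]
For large $m$, the map $z\mapsto z+sq(z)+s^2\bar q(z)$ is a diffeomorphism from the ball of radius $\log m$ onto a set containing the ball of half that radius. Change variables and expand to second order in $s$. On the smaller ball, the image of the Gaussian measure restricted to the larger ball has density
\[
\phi-s\operatorname{div}(q\phi)+s^2\Big\{\tfrac12\sum_{j,l}\partial_j\partial_l(q_jq_l\phi)-\operatorname{div}(\bar q\phi)\Big\}+O(s^3\log^Cm).
\]
The main term is that of \eqref{edge}, and it integrates to $1+O(s^3)$ over the smaller ball. Hence $U+G'/m$ and $G+sq(G)+s^2\bar q(G)$ are within $Cs^3\log^Cm$ in total variation. Couple them maximally and discard the events $|G|>\log m$ and $|G'|>\log m$. \qed

\section{Proof of Theorem \ref{thm1}}

We may assume $\epsilon_n\log^2n\le1$, since otherwise the claim is trivial. Let $u=\ell_n+t/\ell_n$, and take an equally spaced grid in $[0,T]$ with mesh of order $n^{-2}$. With probability $1-O(1/n)$, $\sup_{[0,T]}|B'|\le\log n$. Restricting to the grid then changes $\sup|B|$ and $\sup|B+b|$ by at most $1/n$.

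On the grid write $B(x)=\ip{\varphi_x}G$, and apply Lemma \ref{perturb} to the vectors $\pm\varphi_x$. Here $S=O(\sqrt{\log n})$. Nazarov's bound on $F'$ gives
\[
F(u)=F_n(t)+\Delta_n(t)+O(S/n),
\]
which is bounded away from zero by Lemma \ref{extreme}.

By Lemma \ref{approx}, outside an event of probability $\pi_n+C\epsilon_n$, the statistic $M_n$ lies strictly between the two perturbed maxima with
\[
Q_{(x,\sigma)}=\sigma b(x)\pm C\epsilon_n\sqrt{\log n},\qquad\sigma\in\{-1,1\}.
\]
The properties of $\rho$ give $|\varphi_x-\varphi_{x'}|\ge c\min(1,|x-x'|)$ and $|\varphi_x+\varphi_{x'}|\ge c$. So Lemma \ref{perturb} applies with $a=C(\sqrt{nh^7}+\epsilon_n\sqrt{\log n})$. The term $\sigma b(x)$ integrates to zero against $\mu_u$. Both probabilities therefore equal
\[
F(u)+O(\epsilon_n\log n+a^2\log^2n)=F(u)+O\{(nh^7+\epsilon_n)\log^2n\}.\qquad\qed
\]

\section{Proof of Theorem \ref{thm2}}\label{pf2}

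Put $b_n=\sqrt N\{h^{k+1}+\delta_n(\delta_n+\kappa_n)\}$ and $a_n=N^{-1/2}+b_n$. We show that the error is at most $\pi_n+O(n^{\tau_0}a_n^2)$ for every $\tau_0>0$, so we may assume $a_n^2\le n^{-\tau_0}$.

Fix a sufficiently small $\tau>0$. Let $L=\lceil n^\tau\rceil$, and fix an integer $J\ge\max(k,5/\tau)$. Write $\tO(y)$ for $O(n^{C\tau}y)$, where the exponent $C$ does not depend on $\tau$ or $J$, although the implied constant may. All bounds are uniform in the index $t=(p/h,x)$.

\paragraph{Step 1: the design.}
Cover $[a_0-h,b_0+h]$ by $O(L/h)$ adjacent cells $I$ of length $h/L$. Write $i\in I$ if $R_i\in I$, let $n_I$ count these $i$, and let $w_i\in[0,1)$ be the relative position of $R_i$ in its cell. Let $\chi_j(X)$ be an orthonormal basis, in $L^2$ of the law of $X$, for the polynomials of degree at most $j$. Put
\[
\xi_i=\chi_3(X_i)\otimes(1,w_i,\dots,w_i^{2J})^\top .
\]

If $R_i$ is replaced by $P_i$, the matrix $\sum_{i\in I}\xi_i\xi_i^\top$ has an expectation with all eigenvalues of order $N/L$. By Bernstein's inequality, with probability $1-O(1/n)$ the matrices themselves have this property, and only $o(N/L)$ of the $P_i$ lie within $\delta_n$ of any one cell endpoint. Returning to $R_i$ moves relative positions by at most $\delta_nL/h=o(1)$ and changes $o(N/L)$ members of each cell. So on the event of Assumption \ref{a5},
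\begin{equation}\label{design}
n_I\asymp N/L,\qquad n_I^{-1}\sum_{i\in I}\xi_i\xi_i^\top\text{ has eigenvalues in }[c,C].
\end{equation}
Summing over the cells inside an interval where $K(v)\ge c$ shows that $H(p)$ also has eigenvalues in $[c,C]$. It is Lipschitz in $p/h$.

From now on, condition on $(\hat P,\hat\mu)$ and all $Z_i$, on this event of probability at least $1-\pi_n-C/n$. The errors
\[
e_i=Y_i^\circ-EY_i^\circ=\varepsilon_i-\tilde X_i^\top\hat\mu(R_i)(D_i-P_i)
\]
of the observations in the cells are independent, with bounded tenth moments. Each has a law that dominates $c$ times Lebesgue measure on an interval of length $c$, which lies in $[-C,C]$ by the moment bound. Hence $\sigma_i^2=Ee_i^2$ and the eigenvalues of $\operatorname{Cov}(e_i,e_i^2)$ lie in $[c,C]$. Taylor's formula at $R_i$ gives
\begin{equation}\label{debias}
EY_i^\circ=\tilde X_i^\top\{\Gamma(P_i)-\hat\mu(R_i)(P_i-R_i)\}=\tilde X_i^\top\Gamma(R_i)+O\{\delta_n(\delta_n+\kappa_n)\}.
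\end{equation}

\paragraph{Step 2: the weights.}
At each $t$, the weights $A_i$ and their derivatives in $t$ are $O(N^{-1/2})$, and $O(N)$ of them are nonzero. For every vector polynomial $\Pi$ of degree at most $k$,
\begin{equation}\label{repro}
\sum_iA_i(t)\tilde X_i^\top\Pi(R_i)=\sqrt{nh^3}\,\tilde x^\top\Pi'(p).
\end{equation}
Let $b(t)=\sum A_iEY_i^\circ-\sqrt{nh^3}MTE(p,x)$. Subtract \eqref{repro}, with $\Pi$ the Taylor polynomial of $\Gamma$ at a point $p_0$. Then evaluate and differentiate at $p=p_0$, where the first two derivatives of $\Gamma-\Pi$ vanish. By \eqref{debias}, both $b$ and its gradient in $t$ are $O(b_n)$.

Identity \eqref{repro} also separates the vectors $A(t)=(A_i(t))_i$. Let $v_i$ be centered at $p$. Since $\sum A_i(t)v_i=\sqrt N$, we have $|A(t)|\asymp1$. The vectors $(v_i^2)_i$ and $((X_{il}-x_l)v_i)_i$, $l\le d$, are orthogonal to $A(t)$. Their inner products with $A(t')$ are $2\sqrt N(p'-p)/h$ and $\sqrt N(x_l'-x_l)$. If $|p-p'|\le2h$, their restrictions to the supports of $A(t)$ and $A(t')$ have norm $O(\sqrt N)$. Otherwise those supports are disjoint. In both cases,
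\begin{equation}\label{angle}
\inf_{\beta\in\mathbb R}|A(t')-\beta A(t)|\ge c\min(1,|t-t'|).
\end{equation}

\paragraph{Step 3: coupling.}
The vectors $U_I=n_I^{-1/2}\sum_{i\in I}\xi_i\otimes(e_i,e_i^2-\sigma_i^2)^\top$ are independent. Their covariance matrices $\Sigma_I$ have eigenvalues in $[c,C]$.

We check the last condition of Lemma \ref{couple}. A linear functional of norm at least $c_0$, applied to the $i$th standardized summand, equals $\beta_{i1}e_i+\beta_{i2}e_i^2$ plus a constant. By \eqref{design} and the boundedness of $\xi_i$, we have $|\beta_i|\ge cc_0$ for a fixed fraction of $i\in I$. On an interval of length $c$ inside $[-C,C]$, the average of $\exp\{\mathrm i(\beta_1y+\beta_2y^2)\}$ has modulus below one for $\beta\ne0$. It tends to zero uniformly as $|\beta|\to\infty$, by van der Corput's lemma. By compactness, each of these $i$ contributes a factor bounded away from one.

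Apply Lemma \ref{couple} independently in each cell. We obtain a standard normal vector $G=(G_I)_I$ such that, for all $I$,
\begin{equation}\label{cells}
U_I=\Sigma_I^{1/2}\{G_I+n_I^{-1/2}q_I(G_I)\}+\tO(1/N),\qquad|G_I|\le\log n .
\end{equation}
This fails with probability $\tO(h^{-1}N^{-3/2})=\tO(1/N)$, because $nh^3\to\infty$. Work on the event \eqref{cells}. On it, $\sum_{i\in I}e_i^2\le Cn_I$.

Call a family of polynomials in $z$ of degree at most two, indexed by $t$, \emph{tame} if its coefficient vector has $\ell_1$-norm $\tO(1)$ and is $\tO(1)$-Lipschitz in $t$ for that norm. Call weights $f_i(t)=\chi_3(X_i)^\top\mathbf f_t(v_i)$ \emph{smooth} if $\mathbf f_t$ vanishes outside $[-1,1]$ and its derivatives in $v$ of every order are bounded and Lipschitz in $t$. The components of
\[
\sqrt NA_i,\quad NA_i^2,\quad\sqrt NA_ir_i,\quad NA_i^2r_i,\quad H^{-1}r_iK(v_i)
\]
are smooth.

For smooth weights, let $\bar f_i$ result from replacing $\mathbf f_t$ on each cell by its Taylor polynomial of degree $J$ at the left endpoint. Then $|f_i-\bar f_i|\le Cn^{-5}$, and both vanish when $|v_i|>2$. The sum $N^{-1/2}\sum\bar f_ie_i$ is a linear combination of the coordinates of $O(L)$ vectors $U_I$, with coefficients that are bounded and Lipschitz in $t$. By \eqref{cells},
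\begin{equation}\label{expand}
N^{-1/2}\sum f_i(t)e_i=\ip{l(t)}G+N^{-1/2}q(t;G)+\tO(1/N).
\end{equation}
Both polynomials are tame, $q$ is even, and
\begin{equation}\label{gram}
\ip{l(t)}{l(t')}=N^{-1}\sum\bar f_i(t)\bar f_i(t')\sigma_i^2 .
\end{equation}
An expansion of the form \eqref{expand} also holds with $e_i^2-\sigma_i^2$ in place of $e_i$.

\paragraph{Step 4: the statistic.}
Let $l(t)$ now refer to $f_i=\sqrt NA_i$, and put $\varphi(t)=l(t)/|l(t)|$. Note that $|l(t)|\asymp1$. Let $\theta(p)=N^{-1/2}\sum H^{-1}r_iK(v_i)e_i$, which is $\tO(1)$ by \eqref{expand}. By \eqref{debias} and $b_n/\sqrt N\le a_n^2$,
\begin{equation}\label{resid}
\hat e_i(p)=e_i-N^{-1/2}r_i^\top\theta(p)+O(a_n^2)\qquad\text{when }|v_i|\le1 .
\end{equation}
Also $\sum A_i^2r_ie_i=\tO(N^{-1/2})$ by \eqref{expand}. Therefore
\begin{equation}\label{var}
\tilde s^2=\sum A_i^2e_i^2+\tO(a_n^2)=|l(t)|^2+N^{-1/2}\ip{l_2(t)}G+\tO(a_n^2),
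\end{equation}
with a tame linear form $l_2$. Expanding $1/\tilde s$ gives
\begin{equation}\label{stat}
\sqrt{nh^3}\,\frac{\widetilde{MTE}-MTE}{\tilde s}=\frac{\sum A_ie_i+b(t)}{\tilde s}=\ip{\varphi(t)}G+a_nQ(t;G)+\tO(a_n^2),
\end{equation}
where
\[
a_nQ(t;z)=\frac{b(t)+N^{-1/2}q(t;z)}{|l(t)|}-\frac{\ip{\varphi(t)}z\ip{l_2(t)}z}{2\sqrt N|l(t)|^2}.
\]
The family $Q$ is tame and even in $z$.

Restrict $t$ to a product grid with spacing of order $n^{-3}$. The left side of \eqref{stat} is $\tO(\sqrt N)$-Lipschitz in $t$. So is the bootstrap process, when $\max|\zeta_i|\le\log n$. The restriction therefore changes both suprema by $O(n^{-2})$.

On the grid, \eqref{angle} and \eqref{gram} give $|\varphi(t)\pm\varphi(t')|\ge c\min(1,|t-t'|)$, since the error $n^{-5}$ is negligible beside the spacing. Because $A(t)$ is Lipschitz, $|\varphi(t)-\varphi(t')|\le1$ when $|t-t'|$ is small. Hence
\begin{equation}\label{separate}
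|\varphi(t)-\varphi(t')|\ge c\min(1,|t-t'|),\qquad|\varphi(t)+\varphi(t')|\ge c .
\end{equation}

\paragraph{Step 5: the bootstrap process.}
Put
\[
U_I^*=n_I^{-1/2}\sum_{i\in I}\zeta_i\begin{pmatrix}\chi_1(X_i)e_i\\ \chi_2(X_i)\end{pmatrix}\otimes(1,w_i,\dots,w_i^J)^\top .
\]
Given the data, these vectors are independent and normal, with covariance matrices $\hat\Omega_I$. The matrix $\Omega_I=E\hat\Omega_I$ is block diagonal, with eigenvalues in $[c,C]$ by \eqref{design}. The entries of $\sqrt{n_I}(\hat\Omega_I-\Omega_I)$ are fixed linear functions of $U_I$. Smoothness of the matrix square root and \eqref{cells} give
\[
\hat\Omega_I^{1/2}=\Omega_I^{1/2}+N^{-1/2}\Theta_I(G_I)+\tO(1/N),
\]
where $\Theta_I$ is linear with coefficients $\tO(1)$. Write $U_I^*=\hat\Omega_I^{1/2}G_I^*$. Given the data and $G$, the vector $G^*=(G_I^*)_I$ is standard normal.

By \eqref{resid} and a union bound, with conditional probability $1-O(1/n)$ we have $\max|\zeta_i|\le\log n$, $\max|G_I^*|\le\log n$ and, on the grid,
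\[
\sum\zeta_iA_i\hat e_i=\sum\zeta_iA_ie_i-N^{-1/2}\theta(p)^\top\sum\zeta_iA_ir_i+\tO(a_n^2).
\]
After the Taylor replacement of Step 3, both sums on the right are tame linear forms in $(U_I^*)_I$. Insert the expansions of $\hat\Omega_I^{1/2}$, $\theta$ and $\tilde s$ to get
\begin{equation}\label{boot}
\sum\zeta_iA_i\hat e_i/\tilde s=\ip{\varphi^*(t)}{G^*}+a_nQ^*(t;G,G^*)+\tO(a_n^2).
\end{equation}
Here $Q^*$ is tame and bilinear in $(G,G^*)$. The vectors $\varphi^*(t)$ do not depend on the $e_i$. By \eqref{gram} and the form of the first block of $\Omega_I$, they have the same inner products as the $\varphi(t)$.

\paragraph{Step 6: coverage.}
Let $F$ be the common distribution function of $\max_t|\ip{\varphi(t)}G|$ and $\max_t|\ip{\varphi^*(t)}{G^*}|$, and let $F(u)=1-\alpha$. Then $u$ and $S$ are $O(\sqrt{\log n})$. The maximum is a $1$-Lipschitz function of $G$, so Gaussian isoperimetry gives $F(u+y)\ge\Phi(\Phi^{-1}(1-\alpha)+y)$ for $y>0$. Hence $F'(u)\ge c$.

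Let $[z]$ denote $z$ with each coordinate truncated at $\pm\log n$. This map is odd and $1$-Lipschitz, and it leaves $G$ and $G^*$ unchanged on the events above. We use Lemma \ref{perturb} with indices $(t,\sigma)$, $\sigma=\pm1$. By tameness and \eqref{separate}, the perturbations below satisfy its conditions with $a=\tO(a_n)$.

Let $\mu_u^*$ be the measure associated with the vectors $\sigma\varphi^*(t)$, and define
\[
\mathcal L(z)=\frac1{F'(u)}\int\sigma Q^*(t;z,[z^*])\,d\mu_u^*(t,\sigma,z^*).
\]
This is a linear form whose coefficients have $\ell_1$-norm $\tO(1)$. Apply Lemma \ref{perturb}, given the data and $G$, to the perturbations $\sigma a_nQ^*(t;G,[z^*])-y\pm\tO(a_n^2)$. By \eqref{boot}, uniformly over $|y-a_n\mathcal L(G)|\le a_n$,
\[
\Pr(M_n^*\le u+y\mid\text{data})=1-\alpha+F'(u)\{y-a_n\mathcal L(G)\}+\tO(a_n^2).
\]
It follows that $\hat c=u+a_n\mathcal L(G)+\tO(a_n^2)$. With \eqref{var}, this also gives the stated width.

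Combine this with \eqref{stat}. Outside an event of probability $\tO(1/N)$, the coverage event lies between the two events
\[
\max_{t,\sigma}\big\{\sigma\ip{\varphi(t)}G+Q_{(t,\sigma)}(G)\big\}\pm\tO(a_n^2)\le u,
\]
where the terms $\tO(a_n^2)$ are nonrandom and
\[
Q_{(t,\sigma)}(z)=a_n\{\sigma Q(t;[z])-\mathcal L([z])\}.
\]
Since $Q$ is even and $\mathcal L$ is odd, $Q_{(t,-\sigma)}(-z)=-Q_{(t,\sigma)}(z)$. By Lemma \ref{perturb}, both events have probability $1-\alpha+\tO(a_n^2)$. Choose $\tau$ with $C\tau<\tau_0$ and remove the conditioning of Step 1. \qed

\section{Proof of Lemma \ref{pilot}}

Take compact intervals in $\II$ that shrink to $\II_0$ over the four stages, each lying in the interior of the previous one. Let $\kappa^{(j)}$ be the supremum error of $\hat\mu_j$ on the $j$th interval, so $\kappa^{(0)}=O(1)$. Steps 1 and 2 of Appendix \ref{pf2} apply at stage $j$, with sample size $m=\lceil n/\log n\rceil$, bandwidth $h_0$ and $\cX=[0,1]^d$. They bound the conditional bias of $\hat\mu_j$ by
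\[
C\{h_0^k+\delta_n(\delta_n+\kappa^{(j-1)})/h_0\}.
\]

By Rosenthal's inequality, all window sums of $e_i^2$ are $O(mh_0)$ outside an event of probability $O\{h_0^{-1}(mh_0)^{-5/2}\}=O(1/n)$. Inequality \eqref{bt} on a fine grid then bounds the stochastic error by $C\sqrt{\log n/(mh_0^3)}\le Ch_0^k\log n$, outside an event of probability $C/n$. Hence
\[
\kappa^{(j)}\le C\{h_0^k\log n+h_0^{(k-1)/2}\kappa^{(j-1)}\}.
\]
Four stages suffice because $2(k-1)\ge k$. \qed

\section{Proof of Proposition \ref{lower}}

Let $Z=(Z_1,Z_2)$ be uniform on $(0,1)\times\{1,\dots,n^3\}$, and let $\hat P(Z)=Z_1$. Given a function $\Lambda$ with $\Lambda(0)=0$ and $0\le\Lambda'\le1$, let $Y_0$ be standard normal and independent of everything else. Let $Y_1-Y_0$ be Bernoulli with mean $\Lambda'(V)$ given $(V,Z)$. Then $MTE=\Lambda'$, and the law of $(Y,D)$ given $Z$ is an affine function of the pair $(P,\Lambda(P))$.

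Fix a nonzero smooth function $\beta$ with compact support and $|\beta|\le1$, and an interior point $p_0$ of $\cP$. Put $h_1=\delta_n^{2/(k+1)}$ and $\beta_n(p)=\delta_n\beta((p-p_0)/h_1)$. The class $\mathcal F_n$ consists of the model
\[
P=Z_1,\qquad\Lambda_0(p)=\{p^2+\beta_n(p)^2\}/2,
\]
and, for each sign vector $\sigma\in\{-1,1\}^{n^3}$, the model
\[
P=Z_1+\sigma_{Z_2}\beta_n(Z_1),\qquad\Lambda_1(p)=p^2/2 .
\]
We have $\sup|\beta_n'|\to0$, and the first $k+1$ derivatives of $\beta_n^2$ are bounded. So for large $n$ these are valid models that satisfy Assumption \ref{a4} with common constants.

Averaging $(P,\Lambda_1(P))$ over the sign gives $(Z_1,\Lambda_0(Z_1))$. With probability at least $1-1/n$, the $n$ observed values of $Z_2$ are distinct. The uniform mixture over $\sigma$ is therefore within $1/n$ of the first model in total variation.

Under the first model, the band thus contains both $\Lambda_0'$ and $\Lambda_1'$ with probability at least $1-2\alpha-o(1)$. Finally,
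\[
\sup_\cP|\Lambda_0'-\Lambda_1'|\ge c\,\delta_n^2/h_1=c\,\delta_n^{2k/(k+1)}.\qquad\qed
\]

\end{document}
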